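# Coherent Sequential Calibration with $\widetilde\Theta(T^{2/3})$ Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A single binary event can be forecast with calibration error far below the classical $T^{2/3}$, and this can be done efficiently. We show that the improvement is incompatible with the laws of probability. Suppose that the forecaster announces a distribution on $K$ outcomes, and that each event is scored separately by its binary $\ell_1$-calibration error. If $K\ge 2\log_2T$, an oblivious adversary forces expected error $\Omega(T^{2/3}/\log^3T)$ on one of $\log_2T$ fixed events. For constant $K$ it forces $\Omega_K(T^{2/3-5/\log_2K})$, so the optimal exponent tends to $2/3$ as $K$ grows. In comparison, forecasts that need not be mutually consistent achieve $O(T^{0.608})$ on each event.

We also give a forecaster that calibrates all $2^K$ events at once, with error $O((K\log T)^{1/3}T^{2/3})$ and $O(K)$ operations per round. This determines the minimax rate up to logarithmic factors when $2\log_2T\le K\le\operatorname{polylog}T$.

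## 1 Introduction

A forecaster usually answers several related questions at once, such as the chance of rain, of snow, and of either. Two things are expected of the answers. They should be *calibrated*: an event should occur about as often as announced. They should also be *coherent*: they should come from one probability distribution, since otherwise a bettor can profit without risk (de Finetti, 1937).

For one event, Foster and Vohra (1998) obtained expected calibration error $O(T^{2/3})$ against any adversary. Dagan et al. (2025) lowered the exponent by a minimax argument. Zhang (2026) made their forecaster efficient by supplying it with surrogate conditional means. Noarov (2026) then showed that the minimax error is $T^{\gamma^*+o(1)}$ with $0.58008<\gamma^*<0.60791$, and attained this rate efficiently.

These forecasters gain by deliberately announcing values away from the conditional mean, in order to cancel earlier errors. Running one copy per event gives expected error $O(T^{0.608})$ on each. The copies deviate independently, however, so their announcements need not add up. This leads to the question:

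> ***Can a forecaster that announces a probability distribution break the $T^{2/3}$ barrier on every event?***

The answer is no, already with logarithmically many outcomes. Below, $\operatorname{CalErr}_T(A)$ is the binary calibration error on the event $A$.

**Theorem 1.** *Let $T\ge2^9$ and $K\ge2\log_2T$. There are a family $\mathcal A$ of at most $\log_2T$ events and an oblivious adversary such that every coherent forecaster satisfies*
$$\max_{A\in\mathcal A}\mathbb E[\operatorname{CalErr}_T(A)]=\Omega\big(T^{2/3}/\log^3T\big).$$

A fixed outcome space comes arbitrarily close to this exponent.

**Theorem 2.** *For every fixed $K\ge50$ there is a family $\mathcal A$ of at most $K$ events such that, for all large $T$, an oblivious adversary forces on every coherent forecaster*
$$\max_{A\in\mathcal A}\mathbb E[\operatorname{CalErr}_T(A)]=\Omega_K\big(T^{2/3-5/\log_2K}\big).$$

In both theorems each event has at most four outcomes, and the forecaster may be told the distribution of each outcome before predicting it. Both also cover incoherent forecasters, once the riskless profit they offer is added to the left side (Section 2). Hence any forecaster with error $O(T^{2/3-\varepsilon})$ on the events of Theorem 1 gives away $\widetilde\Omega(T^{2/3})$ in expectation to arbitrage.

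**Theorem 3.** *For all $K\ge2$ and $T\ge3$, there is a coherent forecaster (Algorithm 1) such that, against every adaptive adversary,*
$$\mathbb E\Big[\max_{A\subseteq[K]}\operatorname{CalErr}_T(A)\Big]=O\big((K\log T)^{1/3}T^{2/3}\big).$$
*It uses $O(K)$ arithmetic operations and Gaussian samples per round.*

The idea of Theorem 1 is as follows. If the probability of an event moves as a martingale on a grid of spacing $\delta$, each unit of deviation from it costs about $\delta$ in calibration error. This is a weak penalty, but coherence amplifies it. We take random walks $u_k$ with spacing about $2^{-k}$, and an event whose probability encodes $x=\sum_k2^{-k}u_k$. Moving the forecast of $x$ through $u_k$ requires a move $2^k$ times larger in $u_k$, which offsets the weakness of the penalty. So the forecaster must track $x$. Meanwhile $x$ behaves like a Cauchy process and visits $\widetilde\Omega(T^{1/3})$ values. The sampling noise at these values adds up to $\widetilde\Omega(T^{2/3})$.

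### 1.1 Related Works

**Rates for one event.** Qiao and Valiant (2021) proved the first lower bound above $\sqrt T$, using the sign-preservation game. Variants of this game underlie the bounds of Dagan et al. (2025), Dai and Fishelson (2026), and Noarov (2026). To our knowledge, the binary lower bound $T^{\gamma^*-o(1)}$ was the best available for the regimes of Theorems 1 and 2. Our proofs do not use the game.

**Multicalibration.** The closest lower bound is that of Collina, Lu, Noarov and Roth (2026), who prove $\widetilde\Omega(T^{2/3})$ for online multicalibration. We follow their two-step plan: force the forecasts to stay near the conditional means, then bound from below the noise in adaptively chosen bins. Lemma 3 is a version of their second step. Their first step uses contexts and groups that select subsets of the rounds. We have neither, and every event is scored on all rounds.

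**Many outcomes.** Peng (2025), Fishelson et al. (2025), and Fishelson and Mohri (2026) study calibration conditioned on the whole forecast vector. That requirement is stronger, so its lower bounds do not apply here. Gopalan, Hu and Rothblum (2024) study smooth calibration of all events in the batch setting. The online framework of Noarov et al. (2023) handles a listed family of conditioning events, in time polynomial in the length of the list.

**Moving averages.** Algorithm 1 uses the tracking forecast of Mannor, Shamma and Arslan (2007). Its analysis relies on the fact that gradient steps have low regret against gradient fields (see Ahunbay, 2024). The rounding step uses Gaussian smoothing of a lattice (Micciancio and Regev, 2007).

## 2 Problem Setting

In round $t\in[T]$, a coherent forecaster announces $p_t\in\Delta([K])$. The adversary picks $y_t\in[K]$ knowing the earlier rounds, but not the randomness of the current one. For $A\subseteq[K]$, put $y_t(A)=\mathbf 1[y_t\in A]$ and
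$$\operatorname{CalErr}_T(A)=\sum_v\Big|\sum_{t:\,p_t(A)=v}(y_t(A)-v)\Big|=\max_{f:[0,1]\to[-1,1]}\sum_tf(p_t(A))\big(y_t(A)-p_t(A)\big).\tag{1}$$

For the lower bounds we give the forecaster more power in two ways.

**Known means.** The adversary draws $e_1,\dots,e_T\in\Delta([K])$ before play, and then draws $y_t\sim e_t$ independently. The forecast in round $t$ may depend on $e_1,\dots,e_t$, on $y_1,\dots,y_{t-1}$, and on private randomness.

**Incoherence.** The forecaster may announce arbitrary numbers $p_t(A)\in[0,1]$ for $A\in\mathcal A$. Its incoherence in round $t$ is
$$\iota_t=\min_{q\in\Delta([K])}\max_{A\in\mathcal A}|p_t(A)-q(A)|=\max_{\|s\|_1\le1}\min_{y\in[K]}\sum_{A\in\mathcal A}s_A\big(y(A)-p_t(A)\big).$$
The second equality is the minimax theorem. Thus $\iota_t$ is the largest sure profit from bets of total size one at the announced prices.

For a random sequence $Z$, write $\Sigma[Z]=\mathbb E\sum_{t\le T}Z_t$. We prove Theorems 1 and 2 with the left side replaced by
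$$\mathcal E=\max_{A\in\mathcal A}\mathbb E[\operatorname{CalErr}_T(A)]+\Sigma[\iota].$$

Let $\mathcal F_t$ be generated by the forecaster's randomness, the outcomes before round $t$, and the adversary's coins used to define $e_1,\dots,e_t$. Both $e_t$ and $p_t$ are $\mathcal F_t$-measurable.

## 3 Averaging Systems

This section shows how events can impose linear relations on forecasts.

### 3.1 Implementation by Events

An *averaging system* consists of $R$ variables and a list of triples $(a,b,c)$ of distinct variables. A *trajectory* gives each variable $a$ a value $a_t\in[-1,1]$ in each round, so that $c_t=(a_t+b_t)/2$ for every listed triple.

We use $4R+2$ outcomes: $\top$, $\bot$, and $(a,1),\dots,(a,4)$ for each variable $a$. Any other outcomes get probability zero. A trajectory defines
$$e_t(\top)=e_t(\bot)=\frac14,\qquad e_t(a,1)=e_t(a,2)=\frac{1+a_t}{8R},\qquad e_t(a,3)=e_t(a,4)=\frac{1-a_t}{8R}.$$

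The family $\mathcal A$ contains $A_a=\{\top,(a,1)\}$ for each variable. For each triple it also contains
$$S=\{(a,1),(b,1),(c,3),(c,4)\},\qquad S'=\{(c,1),(c,3)\},\qquad S''=\{(c,1),(c,4)\}.$$
These three events have the constant probabilities $\frac1{2R},\frac1{4R},\frac1{4R}$. Also $e_t(A_a)\in[\frac14,\frac12]$.

Define
$$\hat a_t=8R\big(p_t(A_a)-\tfrac14\big)-1,\qquad\operatorname{Dev}(a)=\Sigma\big[|a-\hat a|\big],\qquad\beta=8R\,\mathcal E.$$
Then $a_t-\hat a_t=8R\,(e_t(A_a)-p_t(A_a))$, so $\hat a_t$ is the forecast of $a_t$.

### 3.2 Guarantees of Averaging Systems

**Lemma 1.**

1. *If $f:\mathbb R\to[-1,1]$ is determined by the whole trajectory, then $\Sigma[f(\hat a)(a-\hat a)]\le\beta$. In particular, $\operatorname{Dev}(a)\le\beta$ if $a$ is identically zero.*
2. *Every listed triple satisfies $\Sigma[|\hat a+\hat b-2\hat c|]\le7\beta$.*

*Proof.* Given $\mathcal F_t$ and the whole trajectory, $y_t$ has law $e_t$. So (1) gives, for every $A\in\mathcal A$ and every $g$ determined by the trajectory with $|g|\le1$,
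$$\Sigma\big[g(p(A))(e(A)-p(A))\big]\le\mathbb E[\operatorname{CalErr}_T(A)].\tag{2}$$
Taking $A=A_a$ proves part 1. For the zero variable use $f=-\operatorname{sign}$.

If $e_t(A)$ is a constant $e$, take $g(v)=\operatorname{sign}(e-v)$ in (2). This gives $\Sigma[|e-p(A)|]\le\mathbb E[\operatorname{CalErr}_T(A)]$. Next,
$$\mathbf 1_{A_a}+\mathbf 1_{A_b}-2\cdot\mathbf 1_{A_c}=\mathbf 1_S-\mathbf 1_{S'}-\mathbf 1_{S''},$$
and the right side has mean zero under $e_t$. The absolute coefficients in this identity sum to $7$, so
$$|p_t(A_a)+p_t(A_b)-2p_t(A_c)|\le7\iota_t+\sum_{A\in\{S,S',S''\}}|p_t(A)-e_t(A)|.$$
Apply $\Sigma$ and multiply by $8R$. ∎

**Lemma 2.** *Let $0<\delta\le1$. If a variable $u$ is an $(\mathcal F_t)$-martingale with values in $\delta\mathbb Z$, then $\operatorname{Dev}(u)\le6\beta/\delta$.*

*Proof.* Let $\mu(z)$ be $\delta(\lfloor z/\delta\rfloor+\frac12)$, clipped to $[-1-\frac\delta2,1+\frac\delta2]$. If $z\ge u_t$ then $\mu(z)\ge u_t+\frac\delta2$. If $z<u_t$ then $\mu(z)\le u_t-\frac\delta2$. Hence $(u_t-\mu(z))(u_t-z)\ge\frac\delta2|u_t-z|$ for all $z$.

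The function $f(z)=u_T-\mu(z)$ is bounded by $3$, and $\mathbb E[u_T\mid\mathcal F_t]=u_t$. By Lemma 1,
$$3\beta\ge\Sigma[f(\hat u)(u-\hat u)]=\Sigma[(u-\mu(\hat u))(u-\hat u)]\ge\tfrac\delta2\operatorname{Dev}(u).\qquad∎$$

The last lemma says that a variable taking many values cannot be both tracked and calibrated.

**Lemma 3.** *Let a variable $x$ take values in $\theta\mathbb Z$. Suppose that some event $U$ of probability at least $3/4$ satisfies*
$$\mathbb E\big[\mathbf 1_U\cdot\#\{(s,t)\in[T]^2:x_s=x_t\}\big]\le T^2/N.$$
*Then*
$$\beta+\operatorname{Dev}(x)\ge\min\Big\{\frac{\theta T}8,\ \frac{R\sqrt{TN}}{5(1+\ln T)}\Big\}.$$

*Proof.* Assume $\operatorname{Dev}(x)<\theta T/8$. Number the distinct values of $\hat x_t$ in order of first use, and call them bins. Let $N_i$ be the number of rounds in bin $i$.

Call round $t$ good if $U$ occurs and $|x_t-\hat x_t|<\theta/2$. Let $G_i\le N_i$ count the good rounds in bin $i$. Markov's inequality gives $\mathbb E\sum_iG_i\ge3T/4-T/4=T/2$. Good rounds in one bin have the same value of $x$, so $\mathbb E\sum_iG_i^2\le T^2/N$. By Hölder's inequality,
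$$\mathbb E\sum_i\sqrt{N_i}\ \ge\ \frac{(\mathbb E\sum_iG_i)^{3/2}}{(\mathbb E\sum_iG_i^2)^{1/2}}\ \ge\ \sqrt{TN/8}.\tag{3}$$

Let $M_i$ be the sum of $y_t(A_x)-e_t(A_x)$ over the rounds in bin $i$. The bin is chosen before $y_t$ is drawn, so $M_i$ is the final value of a martingale starting at zero. Its square function $Q_i$, the square root of the sum of its squared increments, is at least $\sqrt{N_i}/4$.

Burkholder's weak-type inequality (1973, Theorem 3.1) states that $\lambda\Pr[Q_i>\lambda]\le3\,\mathbb E|M_i|$ for all $\lambda>0$. Thus $\Pr[\sqrt{N_i}>\lambda]\le12\,\mathbb E|M_i|/\lambda$. This probability is constant for $0<\lambda<1$ and zero for $\lambda\ge\sqrt T$. Integrating gives
$$\mathbb E\sqrt{N_i}\le12(1+\ln T)\,\mathbb E|M_i|.$$
Finally, the triangle inequality gives $\mathbb E\sum_i|M_i|\le\mathcal E+\operatorname{Dev}(x)/(8R)=(\beta+\operatorname{Dev}(x))/(8R)$. Combining these two bounds with (3) proves the lemma. ∎

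## 4 Algorithms

We describe two adversaries and one forecaster. Each adversary splits the rounds into consecutive epochs whose lengths differ by at most one. The trajectory is constant within an epoch.

### 4.1 The Random-Walk Adversary

Set
$$L=\lfloor\tfrac16\log_2T\rfloor,\qquad n=4^L=\Theta(T^{1/3}),\qquad\Gamma=\lceil\sqrt{80L}\rceil,\qquad\delta_k=2^{-k}/\Gamma.$$
There are $n$ epochs, numbered from $1$.

For $k\in[L]$, a walk $W_k$ starts at zero. It takes an independent uniform step from $\{-3,-1,1,3\}$ at the start of each epoch whose number is divisible by $4^{L-k}$. So it takes $4^k$ steps in all. The variable $u_k$ equals $\delta_kW_k$, except that it is frozen as soon as $|u_k|>1/2$. Its steps have size at most $1/6$, so it is a martingale in $\delta_k\mathbb Z\cap[-1,1]$.

The remaining variables are $z_{L+1}=0$ and $z_k=(u_k+z_{k+1})/2$ for $k\in[L]$. These equations are the listed triples. Put
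$$x=z_1=\sum_{k\le L}2^{-k}u_k.$$
Here $R=2L+1$. The system uses $8L+6\le2\log_2T$ outcomes and $5L+1\le\log_2T$ events.

### 4.2 The Digit Adversary

For fixed $K$, the same variables must serve at every scale. Let $m\ge2$ be the largest power of two with $12m+26\le K$, and put $B=2^{12}m>K$. Let $L$ be the largest integer with $B^{3L}\le T$. Set $\eta_i=B^{-i}$ for $i\in[L]$, and $\eta_{L+1}=0$.

The epochs are the words $(k_1,\dots,k_L)\in\{0,\dots,m/2\}^L$ in lexicographic order. There is an independent fair coin for every level $i\in[L]$, prefix $(k_1,\dots,k_{i-1})$, and index $r\in[m/2]$.

In a given epoch, level $i$ has a digit vector $\sigma_i\in\{0,1,3\}^m$, made of $m/2$ pairs:

- if $r>k_i$, the $r$-th pair is $(1,1)$;
- if $r\le k_i$, it is $(3,0)$ or $(0,3)$, according to the coin of $(k_1,\dots,k_{i-1})$ and $r$.

For $j\in[m]$, define
$$w_j=\sum_{i\le L}\eta_i\sigma_{ij},\qquad x=\frac1m\sum_jw_j=\sum_{i\le L}\eta_i\Big(1+\frac{k_i}m\Big),\qquad\ell_j=w_j+\frac x{64}.$$
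Each digit moves up or down unpredictably, while the average $x$ is a deterministic clock.

The averaging system contains the $w_j$, a binary tree of averages with root $x$, a zero variable, six successive halvings of $x$, and the variables $\ell_j/2$. Thus $R=3m+6$, and both the number of outcomes and the number of events are at most $K$. Let $\hat\ell_j$ be twice the forecast of $\ell_j/2$.

### 4.3 The Forecaster

Put $\sigma=\sqrt{\ln T}$ and $\tau=\lceil3\ln T\rceil+1$. We may assume $2K\tau\le T$, since otherwise Theorem 3 is trivial. Set
$$n=\lceil(2K\tau)^{2/3}T^{1/3}\rceil\in[2K\tau,T],\qquad n'=n-2K\tau,\qquad\alpha=(nT)^{-1/2}.$$
As in Zhang (2026), we form a surrogate mean $\widetilde e_t$ and convert it into a forecast that takes few values. Here the surrogate is a moving average, and no minimax problem is solved.

> **Algorithm 1: Smoothed Tracking**
>
> Let $\widetilde e_1$ be uniform on $[K]$. For $t=1,\dots,T$:
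>
> 1. Draw independent standard Gaussians $g_1,\dots,g_{K-1}$.
> 2. Set $q_k=\tau+\operatorname{round}(n'\widetilde e_t(k)+\sigma g_k)$ for $k<K$, and $q_K=n-\sum_{k<K}q_k$.
> 3. Announce $p_t=q/n$ if $q\ge0$. Otherwise announce the point mass at $K$.
> 4. Observe $y_t$ and set $\widetilde e_{t+1}(k)=(1-\alpha)\widetilde e_t(k)+\alpha\mathbf 1[y_t=k]$ for all $k$.

## 5 Analysis

### 5.1 Proof of Theorem 1

Use the adversary of Section 4.1.

**Bounding the deviation.** Lemma 2 gives $\operatorname{Dev}(u_k)\le6\Gamma2^k\beta$. Lemma 1 gives $\operatorname{Dev}(z_{L+1})\le\beta$ and
$$\operatorname{Dev}(z_k)\le\tfrac12\big(\operatorname{Dev}(u_k)+\operatorname{Dev}(z_{k+1})+7\beta\big).$$
Unrolling this recursion and using $L\Gamma\ge9$,
$$\operatorname{Dev}(x)\le\sum_{k\le L}2^{-k}(6\Gamma2^k+7)\beta+\beta\le7L\Gamma\beta.\tag{4}$$

**Bounding the repetitions.** Each step has variance $5$. By Kolmogorov's inequality, $u_k$ is frozen with probability at most $4\cdot5\cdot4^k\delta_k^2\le1/(4L)$. So the event $U$ that no variable is frozen has probability at least $3/4$. On $U$, the variable $x$ equals $\widetilde x=\Gamma^{-1}\sum_k4^{-k}W_k$.

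Fix epochs $s<s'$, and let $j=\lfloor\log_4(s'-s)\rfloor\le L-1$. Each of $W_{L-j},\dots,W_L$ takes a step between these epochs. Select one such step per walk, and condition on all other steps. By uniqueness of base-$4$ expansions, the $4^{j+1}$ choices of the selected steps give distinct values of $\widetilde x(s')-\widetilde x(s)$. Therefore
$$\Pr[\widetilde x(s)=\widetilde x(s')]\le4^{-(j+1)}\le\frac1{s'-s}.$$
The expected number of ordered pairs of epochs with equal $\widetilde x$ is thus at most $n+2n(1+\ln n)\le6nL$. Each epoch has at most $2T/n$ rounds. So Lemma 3 applies with $N=n/(24L)$ and $\theta=1/(\Gamma n)$.

**Combining the bounds.** By (4), $\beta+\operatorname{Dev}(x)\le64RL\Gamma\mathcal E$. Since $R$, $\Gamma^2$ and $\ln T$ are all $O(L)$, Lemma 3 yields
$$\mathcal E=\Omega\Big(\frac{\min\{T/n,\sqrt{Tn}\}}{L^3}\Big)=\Omega\Big(\frac{T^{2/3}}{\log^3T}\Big).\qquad∎$$

### 5.2 Proof of Theorem 2

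Use the adversary of Section 4.2, and put $\beta'=7R\beta$. There are fewer than $R$ triples. Adding the bounds of Lemma 1 over them and the zero variable gives
$$\Sigma\Big[\Big|\hat x-\frac1m\sum_{j'}\hat w_{j'}\Big|\Big]\le\beta',\qquad\Sigma\Big[\Big|\hat\ell_j-\hat w_j-\frac1{64m}\sum_{j'}\hat w_{j'}\Big|\Big]\le\beta'.\tag{5}$$

**Bounding the deviation.** For $0\le i\le L$, let
$$X_i=\max_j\ \Sigma\big[(|w_j-\hat w_j|-4\eta_{i+1})_+\big].$$
The key fact is that each level loses a factor independent of $m$. It is proved in Section 5.4.

**Lemma 4.** *We have $X_0\le\beta$, and $X_i\le125(X_{i-1}+\beta')$ for $i\in[L]$.*

Since $X_L=\max_j\operatorname{Dev}(w_j)$, Lemma 4 and (5) give
$$\operatorname{Dev}(x)\le X_L+\beta'\le2\cdot2^{7L}\beta'.$$

**Bounding the repetitions.** The clock $x$ lies in $\theta\mathbb Z$ for $\theta=B^{-L}/m$, and it takes different values in different epochs. So Lemma 3 applies with
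$$N=\tfrac12(m/2+1)^L\ge\tfrac12B^L2^{-13L}.$$

**Combining the bounds.** We have $T^{1/3}/B<B^L\le T^{1/3}$ and $\ln T=O_K(L)$. Lemma 3 gives $2^{7L}\mathcal E=\Omega_K(T^{2/3}2^{-13L/2}/L)$. Hence $\mathcal E=\Omega_K(T^{2/3}2^{-15L})$. Finally, $2^{15L}\le T^{5/\log_2B}\le T^{5/\log_2K}$. ∎

### 5.3 Proof of Theorem 3

An event and its complement have the same error, so consider only nonempty $A\subseteq[K-1]$.

**Bounding the rounding error.** In each round, with probability $1-O(1/T)$, every $|\sigma g_k|$ is at most $\tau-1$. In that case $n'\widetilde e_t(k)\le q_k\le n'\widetilde e_t(k)+2\tau$ for all $k<K$. It follows that $q\ge0$ and that $|p_t(A)-\widetilde e_t(A)|\le2K\tau/n$ for all $A$. By (1),
$$\mathbb E\max_A\operatorname{CalErr}_T(A)\le\mathbb E\max_{A,f}\sum_tf(np_t(A))\big(y_t(A)-\widetilde e_t(A)\big)+\frac{2K\tau T}n+O(1),\tag{6}$$
where $f$ ranges over the maps $\{0,\dots,n\}\to\{\pm1\}$. Extend $f$ by zero to all integers.

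**Bounding the residual.** The rounding is designed so that the law of $q(A)$ depends on $\widetilde e_t$ essentially only through $\widetilde e_t(A)$. The next lemma is proved in Section 5.5.

**Lemma 5.** *For each $A$ and $f$ there is an $n$-Lipschitz function $G:[0,1]\to[-1,1]$ such that $\mathbb E_g[f(q(A))]=G(\widetilde e_t(A))+O(1/T)$, uniformly in $A$, $f$ and $\widetilde e_t$.*

Fix $A$ and $f$, and write $s_t=\widetilde e_t(A)$. Given the earlier rounds and $y_t$, the $t$-th summand in (6) has mean $G(s_t)(y_t(A)-s_t)+O(1/T)$.

Let $\Phi$ be an antiderivative of $G$. Since $s_{t+1}-s_t=\alpha(y_t(A)-s_t)$,
$$\alpha\,G(s_t)(y_t(A)-s_t)\le\Phi(s_{t+1})-\Phi(s_t)+n\alpha^2/2.$$
Summing over $t$, the conditional means add up to at most $1/\alpha+n\alpha T/2+O(1)=O(\sqrt{nT})$.

What remains is a martingale with increments bounded by $2$. There are at most $2^{K+n}$ pairs $(A,f)$, and $K\le n$. By Azuma's inequality and a union bound, the expected maximum of these martingales is $O(\sqrt{nT})$.

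**Combining the bounds.** The right side of (6) is $O(\sqrt{nT}+K\tau T/n)=O((K\log T)^{1/3}T^{2/3})$.

**Computational cost.** Algorithm 1 stores one vector of length $K$, and each of its steps takes $O(K)$ operations. The events appear only in the analysis. ∎

### 5.4 Proof of Lemma 4

**Lemma 4** (restated). *We have $X_0\le\beta$, and $X_i\le125(X_{i-1}+\beta')$ for $i\in[L]$.*

*Proof.* Say that $f$ *points to* a closed interval $I$ if $f\ge1$ to the left of $I$, $f=0$ on $I$, and $f\le-1$ to the right of $I$. In that case
$$f(z)(u-z)\ge(|u-z|-|I|)_+\qquad\text{for all }u\in I,\ z\in\mathbb R.\tag{7}$$
Let $\operatorname{sg}_I$ be the function with values $1,0,-1$ that points to $I$.

The levels after $i$ contribute an amount in $[0,4\eta_{i+1}]$ to each of $w_j$ and $\ell_j$. In particular, $w_j\in[0,4\eta_1]$. Lemma 1 with $f=\operatorname{sg}_{[0,4\eta_1]}$ gives $X_0\le\beta$.

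Now fix $i\in[L]$ and $j\in[m]$. Write
$$\eta=\eta_i,\qquad Y=X_{i-1}+\beta',\qquad d=|w_j-\hat w_j|,\qquad\Delta=|\ell_j-\hat\ell_j|.$$
Use (5), and bound each $|w_{j'}-\hat w_{j'}|$ by $4\eta$ plus its excess over $4\eta$. This gives a nonnegative sequence $\rho$ with
$$|\Delta-d|\le\eta/16+\rho,\qquad\Sigma[\rho]\le Y.\tag{8}$$
Consequently,
$$\Sigma[(\Delta-5\eta)_+]\le X_{i-1}+Y\le2Y.\tag{9}$$

**Separating the prefixes.** For a prefix $\pi=(k_1,\dots,k_{i-1})$, let $c_\pi$ be the contribution of the levels before $i$ to $\ell_j$.

Suppose $\pi$ and $\pi'$ first differ at level $h$. Their contributions before level $h$ agree. At level $h$ they differ by $\eta_h$ times the sum of an integer and $(k_h-k_h')/(64m)$. Since $1\le|k_h-k'_h|\le m/2$,
$$|c_\pi-c_{\pi'}|\ge\frac{\eta_h}{64m}-4\eta_{h+1}=60\eta_{h+1}\ge60\eta.$$
So the windows $J_\pi=[c_\pi-10\eta,\ c_\pi+14\eta]$ are pairwise disjoint.

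**A test for one prefix.** For $s\in\{0,1,3\}$, let $I_s=c_\pi+s\eta+[0,\eta/16]$. While the prefix is $\pi$, we have $\ell_j\in I_{\sigma_{ij}}$. Indeed, level $i$ contributes at most $3\eta/128$ through the clock, and later levels contribute at most $4\eta/B$.

Define two functions:

- $f_3=\operatorname{sg}_{I_3}$, except that $f_3=3$ to the left of $I_1$;
- $f_0=\operatorname{sg}_{I_0}$, except that $f_0=-3$ to the right of $I_1$.

Then $f_3$ points to $I_3$, $f_0$ points to $I_0$, and $(f_0+f_3)/2$ points to $I_1$. Let $f^\pi$ be $f_3$ or $f_0$, according to the value that the digit $\sigma_{ij}$ eventually takes under the prefix $\pi$.

Consider a round $t$ with prefix $\pi$. If the digit has already moved, then $f^\pi$ points to the interval containing $\ell_j$. If it has not, then $\ell_j\in I_1$ and the coin is independent of $\mathcal F_t$. The conditional expectation of $f^\pi$ then points to $I_1$. In both cases (7) gives
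$$\mathbb E\big[f^\pi(\hat\ell_j)(\ell_j-\hat\ell_j)\mid\mathcal F_t\big]\ge(\Delta-\eta/16)_+.\tag{10}$$

**Joining the tests.** Let $f$ equal $f^\pi$ on each window $J_\pi$, and zero elsewhere. It is determined by the trajectory and bounded by $3$. Lemma 1, applied to $\ell_j/2$, gives $\Sigma[f(\hat\ell_j)(\ell_j-\hat\ell_j)]\le6\beta$.

In a round with prefix $\pi$, the values $f(\hat\ell_j)$ and $f^\pi(\hat\ell_j)$ can differ only if $\hat\ell_j\notin J_\pi$. This forces $\Delta\ge10\eta$. Hence
$$|f(\hat\ell_j)-f^\pi(\hat\ell_j)|\,\Delta\le12(\Delta-5\eta)_+.$$
With (9) and (10), we get $\Sigma[(\Delta-\eta/16)_+]\le6\beta+24Y\le30Y$. Then (8) gives
$$\Sigma[(d-\eta/8)_+]\le31Y.\tag{11}$$

**Passing to the next scale.** In each round, $w_j$ lies in an interval $H=k\eta+[0,4\eta_{i+1}]$ with $k\in\mathbb Z$. Let $\varphi$ be the $\eta$-periodic function that equals $\operatorname{sg}_{[0,4\eta_{i+1}]}$ on $[-\eta/2,\eta/2)$.

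If $d<\eta/4$, then $\varphi(\hat w_j)=\operatorname{sg}_H(\hat w_j)$. Otherwise $d\le2(d-\eta/8)_+$. In both cases, by (7),
$$(d-4\eta_{i+1})_+\le\varphi(\hat w_j)(w_j-\hat w_j)+4(d-\eta/8)_+.$$
Lemma 1 and (11) now give $X_i\le\beta+124Y\le125Y$. ∎

### 5.5 Proof of Lemma 5

Let $Z=\sigma g+V$, where $g$ is a standard Gaussian and $V$ is independent and uniform on $[-\frac12,\frac12]$. Let $\kappa$ be the density of $Z$ and $\psi$ its characteristic function. Then $|\psi(\omega)|\le e^{-\sigma^2\omega^2/2}$. Also, $\Pr[\operatorname{round}(c+\sigma g)=v]=\kappa(v-c)$ for every real $c$ and integer $v$.

For $|\omega|\le\pi$, Poisson summation gives
$$\sum_{v\in\mathbb Z}\kappa(v-c)e^{\mathrm i\omega v}=\sum_{r\in\mathbb Z}e^{\mathrm i(\omega+2\pi r)c}\,\psi(\omega+2\pi r)=e^{\mathrm i\omega c}\psi(\omega)+O(T^{-4}),$$
because $e^{-\sigma^2\pi^2/2}\le T^{-4}$.

Multiply these expressions over $k\in A$. The characteristic function of $q(A)-\tau|A|$ on $[-\pi,\pi]$ is $e^{\mathrm i\omega n'\widetilde e_t(A)}\psi(\omega)^{|A|}+O(KT^{-4})$. Apply Fourier inversion, and extend the integral of the main term to $\mathbb R$ at a cost of $O(T^{-4})$. This gives
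$$\Pr[q(A)=v]=\kappa^{*|A|}\big(v-\tau|A|-n'\widetilde e_t(A)\big)+O(KT^{-4}).$$

Define $G(s)=\sum_{v=0}^nf(v)\,\kappa^{*|A|}(v-\tau|A|-n's)$. Since $n,K\le T$, it has the required accuracy. Moreover,
$$G(s)=\mathbb E\,f\big(\operatorname{round}(\tau|A|+n's+\sigma g+Z')\big),$$
where $Z'$ is a sum of $|A|-1$ further independent copies of $Z$. Hence $|G|\le1$. Differentiating the Gaussian density gives $|G'|\le n'/\sigma\le n$. ∎

## 6 Discussion

For one event, the exponent $2/3$ can be improved. For a probability distribution on logarithmically many outcomes it is optimal, and a moving average with randomized rounding attains it. No fixed improvement in the exponent holds for all finite outcome spaces.

Three questions remain open. First, we do not determine the exponent for any particular $K\ge3$, or whether it is strictly below $2/3$. Our constants are not optimized, and Theorem 2 exceeds the binary exponent only for very large $K$. Second, our constructions use overlapping events, so they do not settle class-wise calibration, where only single outcomes are scored. Third, the optimal dependence on $K$ is unknown when $K$ grows polynomially with $T$.
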